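# Counting Kinks in Combinatorial Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The equilibrium of a combinatorial congestion game has kinks as a function of the leader's tolls. Masiha, Elahi, Kiyavash and Thiran (2026) motivate zeroth-order control with games in which the number of kinks is linear in the number of strategies. We ask how many kinks $n$ resources can produce, and how many survive noise in the costs. For affine costs and one control parameter, we show that the worst case is $2^{\Theta(n\log n)}$, although there are only $2^n$ possible sets of used resources. When the free-flow costs are perturbed by uniform noise of size $n^{-5}$, we determine the exponent: the largest expected number of kinks is $n^{(1/6+o(1))n}$. The upper bound holds for every strategy family. The exponent is approached by explicit games with polynomially many strategies, unit slopes and one tolled resource. Without noise, the exponent is at least $1/4$.

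## 1 Introduction

A leader who sets tolls in a congested system evaluates them at the equilibrium that the users reach. In a *combinatorial congestion game* (CCG), each user picks a set of resources from a given family. The equilibrium load moves from face to face of a 0/1 polytope as the tolls vary, and these moves create *kinks* in the leader's objective.

Masiha et al. (2026) take the kinks as a reason to avoid differentiating the equilibrium. They give a game with $n$ resources, $n$ strategies and at least $2(n-2)$ kinks. We study how far this nonsmoothness can go.

**Problem formulation.** Resource $i\in[n]$ costs $a_iy_i+b_i+\theta w_i$ at load $y_i$, and the leader moves $\theta$ through $[0,1]$. We add independent uniform noise from $[-\sigma,\sigma]$ to each $b_i$. Let $K(n,\sigma)$ be the supremum of the expected number of kinks over all games with $n$ resources, normalized as in Section 2. Then $K(n,0)$ is the worst case. For $\sigma>0$, it is a smoothed complexity in the sense of Spielman and Teng (2004).

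**Main challenge: the used resources do not determine the face.** For unit flows in an acyclic network, a face is determined by its support, so there are at most $2^n$ kinks. A general 0/1 polytope can have $n^{(1-o(1))n}$ facets (Castillo and Ferroni, 2026). However, a facet count does not say how many faces one equilibrium path can visit. To visit many faces despite noise, the path must cross faces that are very thin and that meet at very flat angles.

**Prior work: exponential paths and polynomial smoothed bounds.** Exponentially many breakpoints are known for parametric flows and Wardrop equilibria (Zadeh, 1973; Klimm and Warode, 2019), and for regularization paths (Gärtner et al., 2012; Mairal and Yu, 2012). We know of no earlier lower bound for CCGs beyond $2^{\Theta(n)}$. Without congestion, noise makes the expected count polynomial for every strategy family with bounded costs (Beier et al., 2007). Appendix A discusses further work and the sources of our techniques.

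**Our approach: a cube-root law for 0/1 polytopes.** A convex polygon with vertices in a square grid of $V$ points has $O(V^{1/3})$ vertices (Jarník, 1926). The reason is that two consecutive sides and the turning angle between them cannot all be small. We prove an analogous inequality at every face of a 0/1 polytope, with Hadamard's bound $n^{n/2}$ in the role of $V$. The divergence theorem then bounds the area of the set on which kinks occur.

For the lower bound, we chain lattice parabolas so that each one sweeps the next many times. We encode the resulting integer vectors as sets, using lines in a finite plane. This lets almost every resource carry a digit of size nearly $\sqrt n$.

**Contributions.**

- Every CCG satisfies the smoothed bound $30\,\sigma^{-2}n^{n/6+4}$ (Theorem 4.2).
- For each $\varepsilon>0$ and all large $n$, there are games with polynomially many strategies that have at least $n^{(1/6-\varepsilon)n}$ kinks under *every* perturbation of size $n^{-5}$ (Theorem 4.3). Hence the exponent $1/6$ is exact.
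- Without noise, $n^{(1/4-o(1))n}\le K(n,0)\le 2^{n+1}n!$. Noise therefore lowers the maximum by a superexponential factor but leaves it superexponential.

Section 2 sets up the model, Section 3 constructs the games, and Section 4 states the bounds. The proofs are in Appendices B–D.

## 2 Problem Setting

### 2.1 Combinatorial Congestion Games with Tolls

A unit mass of users chooses from a nonempty family $\mathcal S\subseteq2^{[n]}$. The feasible loads form the polytope $\mathcal C=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S\}$. The costs are
$$c_i(y_i;\theta)=a_iy_i+b_i+\theta w_i,\qquad 0<a_i\le1,\quad b\in\mathbb R^n,\quad \|w\|\le1 .$$
Norms are Euclidean unless marked otherwise. Scaling all costs leaves the equilibrium unchanged, so the upper bounds on $a$ and $w$ only fix the unit in which noise is measured.

Put $A=\operatorname{diag}(a)$ and $\|v\|_A^2=\langle Av,v\rangle$. The Wardrop equilibrium load minimizes the Beckmann potential:
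$$y^\star(\theta)=Y(-b-\theta w),\qquad Y(x):=\operatorname*{arg\,min}_{y\in\mathcal C}\ \tfrac12\|y\|_A^2-\langle x,y\rangle .$$
The leader's objective is the total cost excluding tolls, $\Phi(\theta)=\langle y^\star(\theta),Ay^\star(\theta)+b\rangle$.

**Definition 2.1 (Kinks).** A *kink* is a point of $(0,1)$ at which $y^\star$ is not differentiable. The quantity $K(n,\sigma)$ is the supremum, over $(\mathcal S,a,b,w)$, of the expected number of kinks when $b$ is replaced by $b+\xi$ with $\xi$ uniform on $[-\sigma,\sigma]^n$.

### 2.2 Cells and Walls of the Equilibrium Map

We recall the standard structure of projection onto a polytope. For a nonempty face $F$ of $\mathcal C$, let $\operatorname{lin}F$ be its direction space and $\mathcal N_F$ its outer normal cone. The *cells*
$$R_F=AF+\mathcal N_F$$
are full-dimensional polyhedra that cover $\mathbb R^n$ and have disjoint interiors. On $R_F$, the point $Y(x)$ is the $A$-orthogonal projection of $A^{-1}x$ onto $\operatorname{aff}F$. Thus $Y$ is continuous and piecewise affine.

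Each cell is affinely isomorphic to $F\times\mathcal N_F$. Hence the facets of the cells are the *walls*
$$W_{GF}=AG+\mathcal N_F,\qquad G\text{ a nonempty facet of }F .$$
We call $W_{GF}$ an *upper* wall of $R_G$ and a *lower* wall of $R_F$.

For $W=W_{GF}$, fix a vertex $v_W$ of $F$ outside $G$. Let $d_W$ be $v_W$ minus its $A$-orthogonal projection onto $\operatorname{aff}G$, and put
$$\lambda_W=\|d_W\|,\qquad \nu_W=d_W/\lambda_W .$$
The function $\langle Ay,d_W\rangle$ has a constant value $\kappa_W$ on $G$. The slack $s_W(y)=\langle Ay,d_W\rangle-\kappa_W$ is nonnegative on $F$, and $s_W(v_W)=\|d_W\|_A^2$. We have $\langle x,d_W\rangle=\kappa_W+s_W(Y(x))$ on $R_F$ and $\langle x,d_W\rangle\le\kappa_W$ on $R_G$. So $\nu_W$ is the unit normal of $W$ pointing from $R_G$ into $R_F$.

**Proposition 2.2 (Kinks of the equilibrium and of the objective).**

1. Every game has at most $2^{n+1}n!$ kinks.
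2. For fixed $(\mathcal S,a,w)$ and almost every $b$, the points of $(0,1)$ at which $\Phi$ is not differentiable are exactly the kinks.

The proof is in Appendix B. By the second part, all our smoothed bounds also count the nondifferentiable points of $\Phi$.

## 3 Games with Many Kinks

Fix an integer $L\ge1$. Throughout this section, $n$ is sufficiently large in terms of $L$. Set
$$D=2\lfloor\sqrt n/\log n\rfloor,\qquad M=D^L,\qquad \mu_0=\frac1{16n^3}.$$
Then $n^{1/3}\le D\le\sqrt n$. The construction has $m$ levels, with $m$ chosen in Section 3.2. It comes in two versions.

| Version | $P$ | $Q$ | $\omega_i$ | $\bar\mu_i$ | Digits per signal | Height digits |
|---|---|---|---|---|---|---|
| Robust | $1$ | $M/2$ | $M^{2(m-i)}$ | $\mu_0$ | $L$ | $2Lm+7$ |
| Fragile | $2M$ | $1$ | $1$ | $\mu_0M^{-2(i-1)}$ | $2L+1$ | $2L+7$ |

Both versions satisfy, for $2\le i\le m$,
$$2MQ\,\omega_i=P\omega_{i-1},\qquad Q\bar\mu_{i-1}=\tfrac12MP\bar\mu_i,\qquad \bar\mu_i\omega_i=\mu_0\omega_1M^{-2(i-1)} .\tag{1}$$

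### 3.1 First Stage: A Cone That Folds a Signal

Give $\mathbb R^{2m+1}$ the coordinates $(\mu_1,\dots,\mu_m,\beta_1,\dots,\beta_m,h)$, called *masses*, *signals* and *height*. Let $\chi(j)\in\{0,1\}$ be the parity of $j$. For $i\in[m]$ and $0\le j<M$, define the integer vector $g_{ij}$ by
$$\mu_i=1,\qquad \beta_i=Pj,\qquad \beta_{i+1}=Q\chi(j)\ \ (\text{if }i<m),\qquad h=\omega_ij^2,$$
with all other entries zero. Let $\mathcal K$ be the cone generated by these vectors and the unit height vector $e_h$.

The nominal signals are
$$\bar\beta_1(\theta)=\left(\tfrac14+\tfrac\theta2\right)MP\bar\mu_1,\qquad \bar\beta_i(\theta)=\tfrac34MP\bar\mu_i\quad(i\ge2).$$
Call $(\mu,\beta)$ *$\theta$-admissible* if, for all $i$,
$$|\mu_i-\bar\mu_i|<\bar\mu_i/100,\qquad |\beta_i-\bar\beta_i(\theta)|<MP\bar\mu_i/100 .$$
Write $\operatorname{saw}(t)=\operatorname{dist}(t,2\mathbb Z)$. For an admissible pair, define
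$$t_1=\frac{\beta_1}{P\mu_1},\qquad t_i=\frac{\beta_i-Q\mu_{i-1}\operatorname{saw}(t_{i-1})}{P\mu_i},$$
$$z_{ij}=\mu_i\max\{0,1-|t_i-j|\},\qquad \psi(\mu,\beta)=\sum_{i,j}\omega_ij^2z_{ij}.$$
All these quantities are continuous in $(\mu,\beta)$.

**Lemma 3.1 (Lower boundary of the cone).** There are linear functionals $\varphi_{\mathbf j}$, indexed by $\mathbf j\in\{0,\dots,M-2\}^m$, such that the following hold for every $\theta\in[0,1]$ and every $\theta$-admissible pair.

1. We have $|t_1/M-\frac14-\frac\theta2|<\frac1{40}$, and $|t_i/M-\frac34+\frac12\operatorname{saw}(t_{i-1})|<\frac1{40}$ for $i\ge2$.
2. We have $\sum z_{ij}g_{ij}=(\mu,\beta,\psi)$ and $0\le\psi\le2\mu_0\omega_1M^2$.
3. The point $(\mu,\beta,h)$ lies in $\mathcal K$ if and only if $h\ge\psi(\mu,\beta)$.
4. If no $t_i$ is an integer, then $\varphi_{\mathbf j}(\mu,\beta,\psi)=0$ if and only if $\mathbf j=(\lfloor t_1\rfloor,\dots,\lfloor t_m\rfloor)$.

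By the first part, whenever $t_i$ crosses one unit interval, $t_{i+1}$ crosses about $M/2$ of them.

### 3.2 Second Stage: Encoding Integers by Strategies

**Digit resources.** We write each coordinate $r$ of $\mathbb R^{2m+1}$ in base $D$ with $L_r$ digits. Masses have one digit, and the other lengths are in the table. These lengths accommodate every $g_{ij}$. Create a resource $q=(r,l)$ for each $0\le l<L_r$, and call it *leading* if $l=L_r-1$. The number of digit resources is
$$N=(3L+1)m+7\ \ \text{(robust)},\qquad N=(2L+2)m+2L+7\ \ \text{(fragile)}.$$

Color the digits from three disjoint palettes:

- All mass digits get one color.
- Digit $l$ of $\beta_i$ gets the color $(\chi(i),l)$.
- Digit $l$ of $h$ gets the color $l\bmod 2L$.

This uses at most $6L+3$ colors, and consecutive digits of a coordinate have different colors. The nonzero digits of any $g_{ij}$ also have distinct colors, because those of $\omega_ij^2$ lie within $2L$ consecutive positions.

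**Line resources.** Choose a prime $p\in[\sqrt n,2\sqrt n]$. Let $m$ be the largest integer for which $N\le n-(6L+3)Dp$. Since $Dp=o(n)$, we have $N=(1-o(1))n$.

For each color, take a separate copy of the plane $\mathbb F_p^2$ and place the digits of that color at distinct points. Create a resource for each line with slope in $\{0,\dots,D-1\}$. Add dummy lines, containing no digits, until there are exactly $n$ resources.

Define linear maps $T:\mathbb R^n\to\mathbb R^N$ and $\Lambda:\mathbb R^n\to\mathbb R^{2m+1}$ by
$$(Ty)_q=\sum_{\ell\ni q}y_\ell-y_q,\qquad(\Lambda y)_r=\sum_{l<L_r}D^l\,(Ty)_{(r,l)} .$$
For $0\le d\le D$, the *star* $S(q,d)$ consists of the lines through $q$ with slopes $0,\dots,d-1$, together with all digits other than $q$ on those lines. Two such lines meet only at $q$, so
$$T\mathbf 1_{S(q,d)}=d\,e_q .\tag{2}$$
Stars of different colors are disjoint.

**Strategies.** Let $q_h$ and $q_\beta$ be the leading digits of $h$ and $\beta_1$. Put $H=D^{L_h-1}$, which equals $\omega_1M^2D^6$ in both versions. The family $\mathcal S$ consists of the following sets.

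| Strategy | Resources | Image under $\Lambda$ |
|---|---|---|
| Fold $(i,j)$ | $\bigcup_qS(q,\text{digit }q\text{ of }g_{ij})$ | $g_{ij}$ |
| Lift | $S(q_h,1)$ | $He_h$ |
| Carry, for non-leading $(r,l)$ | $S((r,l),D)\cup\{(r,l+1)\}$ | $0$ |
| Line $\ell$ | $\ell$ and all digits on $\ell$ | $0$ |
| Opt out | $\emptyset$ | $0$ |

The last column follows from (2) and the definition of $T$. Hence $\Lambda\mathcal C\subseteq\mathcal K$. Also, $|\mathcal S|\le mM+n\le n^{1+L/2}$.

**Costs.** Put $\gamma=n\mu_0$. Let $\bar y(\theta)$ be the unique vector satisfying
$$\bar y_\ell=8n\gamma\ \text{ for lines }\ell,\qquad(T\bar y)_q=2D\gamma\ \text{ for non-leading }q,\qquad\Lambda\bar y=(\bar\mu,\bar\beta(\theta),0).$$
Only its coordinate $q_\beta$ depends on $\theta$. Precisely, $\bar y(\theta)=\bar y(0)-\theta w$, where $w=\frac12D\mu_0e_{q_\beta}$ in the robust version and $w=\mu_0e_{q_\beta}$ in the fragile one.

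Let $\varrho=\bar\mu_m/\mu_0$, so that $\varrho=1$ in the robust version. The game uses this $w$, together with
$$a_{q_h}=\varrho^2,\qquad a_i=1\ \ (i\ne q_h),\qquad b=-A\big(\bar y(0)+4n^{-9/2}e_{q_h}\big).$$

The next lemma shows that, near $\bar y(\theta)$, the encoding adds no constraints to those of the cone.

**Lemma 3.2 (Local description of the load polytope).** Let $\eta=\mu_0/(400n)$ and $U_\theta=\{y:\|y-\bar y(\theta)\|_A<\varrho\eta\}$. Suppose that $y\in U_\theta$ and $\Lambda y=(\mu,\beta,h)$. Then $(\mu,\beta)$ is $\theta$-admissible, and
$$y\in\mathcal C\iff h\ge\psi(\mu,\beta).$$

Both lemmas are proved in Appendix C.

## 4 Theoretical Analysis

### 4.1 Upper Bound: Every Strategy Family

The following inequality is the source of the exponent $1/6$. It says that the upper walls of a cell cannot have both short vectors $d_W$ and normals that nearly cancel.

**Lemma 4.1 (Cube-root inequality).** Let $n\ge2$, let the slopes be any positive numbers, and put $\delta=\frac12n^{-n/6-1}$. For every face $G$ and all weights $\alpha_W\ge0$ on the upper walls of $R_G$,
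$$\delta\sum_W\alpha_W\le\Big\|\sum_W\alpha_W\nu_W\Big\|+\sum_W\alpha_W\lambda_W .\tag{3}$$

When the weights are wall areas, both terms on the right can be bounded by the divergence theorem.

**Theorem 4.2 (Smoothed number of kinks).** Let $n\ge2$ and $0<\sigma\le1$. For every game, the expected number of kinks under uniform noise on $[-\sigma,\sigma]^n$ is at most
$$30\,\|w\|\,\sigma^{-2}\,n^{n/6+4}.$$

The bound does not depend on $|\mathcal S|$, on $b$, or on the smallest slope.

### 4.2 Lower Bounds and the Exact Exponent

**Theorem 4.3 (Many kinks from one toll).** Fix $L\ge1$ and let $n\to\infty$. The games of Section 3 have $n$ resources, at most $n^{1+L/2}$ strategies, one tolled resource, and $\|b\|_\infty\le2$.

1. The robust game has unit slopes. Under every perturbation with $\|\xi\|_\infty\le n^{-5}$, it has at least $n^{(L/(6L+2)-o(1))n}$ kinks.
2. The fragile game has at least $n^{(L/(4L+4)-o(1))n}$ kinks, for all $\xi$ in a neighborhood of $0$.

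For example, $n^{3/2}$ strategies already give $n^{(1/8-o(1))n}$ kinks that survive noise. Taking $L$ arbitrarily large, and using Theorem 4.2 and Proposition 2.2, gives the main result.

**Corollary 4.4 (Smoothed and worst-case growth).** If $0<\sigma\le n^{-5}$ and $\log(1/\sigma)=o(n\log n)$, then
$$K(n,\sigma)=n^{(1/6+o(1))n}.$$
Without noise, $n^{(1/4-o(1))n}\le K(n,0)\le2^{n+1}n!$.

The proofs are in Appendix D.

**Remark 4.5 (Positive costs).** As in the model of Masiha et al. (2026), costs may have either sign. Negative costs and the empty strategy can be avoided by doubling the number of resources. Add a resource $i'$ to exactly those strategies that omit $i$. Charge $\frac{a_i}2(y_i+1)+b_i+\theta w_i+3$ on $i$, and $\frac{a_i}2y_{i'}+3$ on $i'$. Since $y_{i'}=1-y_i$, the potential changes only by a constant, and the kinks are the same.

**Consequences for the leader.** Consider a two-point estimator that queries toll vectors $\tau\pm\rho u$, with $\rho\le1/2$. Suppose that $\tau$ is uniform in a cube of half-side $\sigma$ and that $u$ is an independent unit vector. By Theorem 4.2, a kink lies between the two queries with probability at most $60\rho\sigma^{-2}n^{n/6+4}$. Otherwise the objective is quadratic on the segment, and the central difference is the exact directional derivative.

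Conversely, choose $L$ large in terms of $\varepsilon$ and cut the toll range of the robust game into windows of length $2\rho$. An average window contains at least $\rho\,n^{(1/6-\varepsilon)n}$ kinks. Any method that follows the equilibrium piece by piece needs superexponentially many steps on this game. Yet its linear minimization oracle only has to scan a list of polynomial length.

**What remains open.** We do not determine the noiseless exponent, which lies between $1/4$ and $1$. For noise larger than $n^{-5}$, we prove only the upper bound. The lower bounds are asymptotic and use specially designed strategy families, so they make no claim about road networks.

## References

- N. Alon and V. H. Vũ (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79.
- N. Amenta and G. M. Ziegler (1999). Deformed products and maximal shadows of polytopes. *Contemp. Math.* 223.
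- I. Bárány and A. Pór (2001). On 0-1 polytopes with many facets. *Adv. Math.* 161.
- R. Beier, H. Röglin and B. Vöcking (2007). The smoothed number of Pareto optimal solutions in bicriteria integer optimization. *IPCO*.
- N. Bonifas, M. Di Summa, F. Eisenbrand, N. Hähnle and M. Niemeier (2014). On sub-determinants and the diameter of polyhedra. *Discrete Comput. Geom.* 52.
- T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin and C. Rösner (2015). Smoothed analysis of the successive shortest path algorithm. *SIAM J. Comput.* 44.
- F. Castillo and L. Ferroni (2026). Almost factorial many facets for 0/1-polytopes. arXiv:2608.27247.
- D. Dadush and N. Hähnle (2016). On the shadow simplex method for curved polyhedra. *Discrete Comput. Geom.* 56.
- M. P. Friedlander (2026). Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.
- B. Gärtner, M. Jaggi and C. Maria (2012). An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* 3.
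- J. Håstad (1994). On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7.
- V. Jarník (1926). Über die Gitterpunkte auf konvexen Kurven. *Math. Z.* 24.
- M. Klimm and P. Warode (2019). Computing all Wardrop equilibria parametrized by the flow demand. *SODA*.
- J. Mairal and B. Yu (2012). Complexity analysis of the Lasso regularization path. *ICML*.
- S. Masiha, S. Elahi, N. Kiyavash and P. Thiran (2026). Zeroth-order Stackelberg control in combinatorial congestion games. arXiv:2602.23277.
- D. A. Spielman and S.-H. Teng (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51.
- M. Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
- N. Zadeh (1973). A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Program.* 5.
- G. M. Ziegler (2000). Lectures on 0/1-polytopes. In *Polytopes: Combinatorics and Computation*, DMV Seminar 29.

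## Appendix A: Related Work

**Long parametric paths.** Making each level of a construction sweep the next one repeatedly is a classical idea. It underlies Zadeh's (1973) networks and the deformed products of Amenta and Ziegler (1999), which generalize the Klee–Minty cube. It also underlies the iterated sawtooth functions of Telgarsky (2016). The cone of Section 3.1 is of this kind. Our bounds depend on how few 0/1 coordinates are needed to realize it.

**Extremal 0/1 polytopes.** Bárány and Pór (2001) first obtained superexponentially many facets. Castillo and Ferroni (2026) obtain almost $n!$. They encode a quadratic height in auxiliary 0/1 coordinates and add vertices that span the auxiliary directions. Our height digits and carry strategies play corresponding roles.

Håstad (1994) and Alon and Vũ (1997) showed that binary data can force numbers of size $n^{(1/2-o(1))n}$. Identity (2) reaches the same scale in a form that allows us to prescribe many sparse vectors at once. The first part of Proposition 2.2 is a variant of Bárány's volume argument for counting facets; see Ziegler (2000).

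**Smoothed bounds.** Brunsch et al. (2015) bound the smoothed number of successive shortest paths. Friedlander (2026) studies the stability of the optimal vertex of an arbitrary 0/1 polytope under noise. Both concern linear objectives. Bonifas et al. (2014) use subdeterminants to bound surface-to-volume ratios of normal cones. Dadush and Hähnle (2016) bound the crossings of a normal fan by a randomly shifted segment. We apply the same counting principle to the cells $R_F$, and Lemma 4.1 supplies the cube root.

## Appendix B: Proofs for Section 2

### B.1 Proof of Proposition 2.2

**Step 1: counting faces.** Each cell meets the segment $\{-b-\theta w:\theta\in[0,1]\}$ in a closed, possibly empty, interval on which $y^\star$ is affine. Every kink is the right endpoint of such an interval. So it suffices to count the faces of $\mathcal C$.

Let $k=\dim\mathcal C$, and triangulate $\mathcal C$ using its own vertices. Some projection onto $k$ coordinates is injective on $\operatorname{aff}\mathcal C$. It maps the maximal simplices to lattice simplices in $[0,1]^k$ with disjoint interiors, each of volume at least $1/k!$. The triangulation therefore has at most $2^{k+1}k!$ simplices of all dimensions. Every face of $\mathcal C$ has the same affine hull as one of them.

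**Step 2: the objective.** Almost every $b$ has the following three properties:

- The segment avoids all faces of cells of dimension at most $n-2$.
- The segment avoids all walls parallel to $w$.
- For every wall $W$, we have $2\kappa_W+\langle b,d_W\rangle\ne0$.

For such $b$, a kink is a transversal crossing of the relative interior of a wall $W=W_{GF}$. The projections onto $\operatorname{aff}F$ and $\operatorname{aff}G$ differ by a multiple of $d_W$. So the derivative of $y^\star$ jumps by $c\,d_W$ for some $c\ne0$. The derivative of $\Phi$ then jumps by
$$c\,\langle2Ay^\star+b,d_W\rangle=c\,\big(2\kappa_W+\langle b,d_W\rangle\big)\ne0 .$$
Away from the kinks, $\Phi$ is differentiable by the chain rule. ∎

## Appendix C: Proofs for Section 3

### C.1 Proof of Lemma 3.1

**Step 1: the weights $z_{ij}$.** For $i\ge2$, admissibility and (1) give
$$\frac{t_i}M=\frac{\frac34+\epsilon_1-\frac12(1+\epsilon_2)\operatorname{saw}(t_{i-1})}{1+\epsilon_3},\qquad|\epsilon_1|,|\epsilon_2|,|\epsilon_3|<0.01 .$$
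This differs from $\frac34-\frac12\operatorname{saw}(t_{i-1})$ by less than $(0.015+0.0075)/0.99<1/40$. The same estimate applies to $t_1$. This proves part 1 and shows that $0<t_i<M-1$. Consequently,
$$\sum_jz_{ij}=\mu_i,\qquad\sum_jjz_{ij}=\mu_it_i,\qquad\sum_j\chi(j)z_{ij}=\mu_i\operatorname{saw}(t_i).$$
These identities give $\sum z_{ij}g_{ij}=(\mu,\beta,\psi)$. By (1),
$$0\le\psi\le1.01M^2\sum_i\bar\mu_i\omega_i\le2\mu_0\omega_1M^2 ,$$
which proves part 2.

**Step 2: supporting functionals.** Fix $\mathbf j=(j_1,\dots,j_m)$. We take
$$\varphi_{\mathbf j}=h-\sum_iu_i\beta_i-\sum_i\pi_i\mu_i .$$
Set $u_{m+1}=0$. For $i=m,\dots,1$, choose $u_i$ and $\pi_i$ so that $\varphi_{\mathbf j}$ vanishes on $g_{i,j_i}$ and $g_{i,j_i+1}$. This gives
$$Pu_i=\omega_i(2j_i+1)-(-1)^{j_i}Qu_{i+1},$$
$$\varphi_{\mathbf j}(g_{i,j_i+k})=\omega_ik(k-1)+2(-1)^{j_i}Qu_{i+1}\lfloor k/2\rfloor .\tag{4}$$

We claim that $Q|u_{i+1}|<\omega_i$ for all $i$. This is clear for $i=m$. If it holds for some $i\ge2$, then $0<Pu_i<2M\omega_i$. By (1), $Q|u_i|<2MQ\omega_i/P=\omega_{i-1}$, which proves the claim by downward induction.

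Every integer $k$ satisfies $|2\lfloor k/2\rfloor|\le k(k-1)$. Hence (4) is positive for $k\notin\{0,1\}$. Since also $\varphi_{\mathbf j}(e_h)=1$, the functional $\varphi_{\mathbf j}$ is nonnegative on $\mathcal K$.

**Step 3: the boundary.** For $\mathbf j=\lfloor t\rfloor$, the weights $z_{ij}$ are supported where $\varphi_{\mathbf j}$ vanishes. So $\varphi_{\mathbf j}(\mu,\beta,h)=h-\psi$, and membership in $\mathcal K$ forces $h\ge\psi$. The converse follows from part 2 by adding a multiple of $e_h$. This proves part 3.

If no $t_i$ is an integer, then $z_{ij}>0$ exactly for $j\in\{\lfloor t_i\rfloor,\lfloor t_i\rfloor+1\}$. Part 4 now follows from the positivity of (4). ∎

### C.2 Proof of Lemma 3.2

**Step 1: error estimates.** Each digit lies on $D$ line resources. So every $v\in\mathbb R^n$ satisfies
$$|(\Lambda v)_r|\le3D^{L_r}\max_i|v_i|,\tag{5}$$
where the maximum is over the lines and the digits of coordinate $r$.

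For $y\in U_\theta$, the vector $y-\bar y(\theta)$ has absolute value below $\eta$ at $q_h$, and below $\varrho\eta=\bar\mu_m/(400n)$ elsewhere. We have $D^{L_r}=D$ for masses and $D^{L_r}\le DMP$ for signals. Therefore (5) gives admissibility. It also gives $|h|\le3DH\eta\le\mu_0H$. Directly from the definition of $\bar y$,
$$y_\ell\in[7n\gamma,9n\gamma]\ \text{ for lines }\ell,\qquad(Ty)_q\in[D\gamma,3D\gamma]\ \text{ for non-leading }q .$$

If $y\in\mathcal C$, then $\Lambda y\in\mathcal K$, and Lemma 3.1 gives $h\ge\psi$. For the converse, assume that $h\ge\psi$. We write $y$ as a convex combination of strategies.

**Step 2: fold and lift strategies.** Put mass $z_{ij}$ on fold $(i,j)$, and mass $(h-\psi)/H$ on the lift. The total is at most $1.01m\mu_0+\mu_0\le\gamma$. Subtract the resulting load from $y$ to get $y'$. Then $\Lambda y'=0$. The $T$-images of these strategies have entries in $[0,D]$, so $(Ty')_q\in[0,3D\gamma]$ for non-leading $q$.

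**Step 3: carry strategies.** The $T$-image of carry $(r,l)$ is $De_{(r,l)}-e_{(r,l+1)}$. Give it the mass
$$k_{r,l}=\frac{(Ty')_{(r,l)}+k_{r,l-1}}D,\qquad k_{r,-1}=0 .$$
By induction, $0\le k_{r,l}\le6\gamma$. Subtract this load from $y'$ to get $y''$. Then $Ty''$ vanishes at every non-leading digit. Since $\Lambda y''=0$, it vanishes at the leading digits too.

**Step 4: line strategies.** The mass used so far is at most $7n\gamma$. Hence $0\le y''_\ell\le9n\gamma$ for every line. Since $Ty''=0$, putting mass $y''_\ell$ on each line strategy produces exactly the load $y''$.

The total mass is now at most $7n\gamma+9n^2\gamma\le16n^3\mu_0=1$. Assigning the rest to the empty strategy shows that $y\in\mathcal C$. ∎

## Appendix D: Proofs for Section 4

### D.1 Proof of Lemma 4.1

**Step 1: reduction to independent normals.** Fix the vector $\zeta=\sum\alpha_W\nu_W$. Choose $u$ such that $\langle u,\cdot\rangle$ is maximized over $\mathcal C$ exactly on $G$. Then $\langle u,\nu_W\rangle<0$ for every upper wall of $R_G$. So the polyhedron
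$$\Big\{\alpha\ge0:\sum\alpha_W\nu_W=\zeta\Big\}$$
is bounded. On this polyhedron, (3) is a linear inequality, and it suffices to check it at the vertices. At a vertex, the normals with positive weight are linearly independent.

If no weight is positive, there is nothing to prove. Otherwise, by homogeneity, assume that the positive weights $\alpha_1\ge\dots\ge\alpha_s$ sum to $1$, where $s\le n$. Suppose for a contradiction that
$$\|\zeta\|+\sum_j\alpha_j\lambda_j<\delta .$$

**Step 2: three small quantities.** The triangle inequality gives $\alpha_1\le\|\zeta\|+1-\alpha_1$, so $\alpha_1<3/4$. Hence $s\ge2$ and $\alpha_2\ge1/(4n)$. Also $\alpha_1\ge1/n$. Therefore
$$\lambda_1<n\delta,\qquad\lambda_2<4n\delta,\qquad\|\zeta\|/\alpha_1<n\delta .\tag{6}$$

**Step 3: a lattice volume.** Fix a vertex $v_0$ of $G$. Choose a basis $f_1,\dots,f_k$ of $\operatorname{lin}G$ consisting of differences of vertices. The vectors $d_1,\dots,d_s$ are independent and $A$-orthogonal to $\operatorname{lin}G$. So
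$$f_1,\dots,f_k,d_1,\dots,d_s$$
span a parallelotope of positive Euclidean $(k+s)$-volume $V$, and $k+s\le n$.

Modulo $\operatorname{lin}G$, each $d_j$ equals $v_j-v_0\in\{0,\pm1\}^n$. Replacing $d_j$ by this vector preserves $V$. Thus $V^2$ is a positive integer Gram determinant, and $V\ge1$.

We may instead replace $d_1$ by $\lambda_1\zeta/\alpha_1$, which differs from it by a combination of $d_2,\dots,d_s$. We then keep $d_2$ and replace $d_3,\dots,d_s$ by their integer versions. These changes also preserve $V$. All but two of the resulting vectors lie in $\{0,\pm1\}^n$, so Hadamard's inequality and (6) give
$$V\le n^{(n-2)/2}\,\lambda_2\,\frac{\lambda_1\|\zeta\|}{\alpha_1}<4n^{n/2+2}\delta^3=\frac1{2n}.$$
This contradicts $V\ge1$. ∎

### D.2 Proof of Theorem 4.2

Put $\epsilon=\sigma/n$. In Steps 1–3 we assume that all slopes lie in $[\epsilon,2]$. Step 4 reduces the general case to this one.

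Let $\Omega$ be an open axis-parallel cube of half-side at least $\sigma$, and put $\alpha_W=\operatorname{area}(W\cap\Omega)$. Here area means $(n-1)$-dimensional volume. Let $\Sigma_F$ be the area of the part of $\partial(R_F\cap\Omega)$ that lies in $\partial\Omega$. Then
$$\sum_F\Sigma_F=\operatorname{area}(\partial\Omega)\le\frac n\sigma\operatorname{vol}\Omega .$$

**Step 1: cancellation of normals.** The outer unit normal of $R_G\cap\Omega$ integrates to zero over its boundary. Hence
$$\Big\|\sum_{W\text{ upper}}\alpha_W\nu_W-\sum_{W\text{ lower}}\alpha_W\nu_W\Big\|\le\Sigma_G ,$$
where the sums are over the walls of $R_G$. The second sum lies in $\operatorname{lin}G$, and the first is $A$-orthogonal to $\operatorname{lin}G$. Comparing $\|\cdot\|_A$ with $\|\cdot\|$, the first sum has norm at most $\sqrt{2/\epsilon}\,\Sigma_G\le(n/\sigma)\Sigma_G$. Summing over $G$ gives
$$\sum_G\Big\|\sum_{W\text{ upper for }R_G}\alpha_W\nu_W\Big\|\le\frac{n^2}{\sigma^2}\operatorname{vol}\Omega .\tag{7}$$

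**Step 2: flux through the lower walls.** Let $o_F$ be the centroid of a face $F$ of dimension $k\ge1$. We use the classical Minkowski–Radon inclusion $o_F-(F-o_F)/k\subseteq F$. It implies that every nonnegative affine function $s$ on $F$ satisfies $s(o_F)\ge\max_Fs/(k+1)$.

On $R_F$, consider the vector field
$$X(x)=A\big(Y(x)-o_F\big).$$
Its linear part is a projection of rank $k$, so $\operatorname{div}X=k\le n$. Its outward normal component on the boundary of $R_F\cap\Omega$ is as follows.

- On an upper wall it is zero, because the normal is $A$-orthogonal to $\operatorname{lin}F$.
- On $\partial\Omega$ it has absolute value at most $\|X\|_\infty\le2$.
- On a lower wall $W$ it equals
$$\langle X,-\nu_W\rangle=\frac{s_W(o_F)}{\lambda_W}\ge\frac{\|d_W\|_A^2}{(n+1)\lambda_W}\ge\frac{\epsilon\lambda_W}{n+1}.$$

Apply the divergence theorem and sum over $F$. Each wall is a lower wall of exactly one cell, so
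$$\sum_W\alpha_W\lambda_W\le\frac{n+1}\epsilon\Big(n+\frac{2n}\sigma\Big)\operatorname{vol}\Omega\le\frac{3n^2(n+1)}{\sigma^2}\operatorname{vol}\Omega .\tag{8}$$

**Step 3: total wall area.** Each wall is also an upper wall of exactly one cell. Sum (3) over $G$ and use (7) and (8). Since $n^2+3n^2(n+1)\le5n^3$, we obtain
$$\sum_W\operatorname{area}(W\cap\Omega)\le10\,\sigma^{-2}n^{n/6+4}\operatorname{vol}\Omega .\tag{9}$$

**Step 4: arbitrarily small slopes.** Now let the slopes lie in $(0,1]$, and let $\Omega$ have half-side $\sigma$. The map $\Psi(x)=x+\epsilon Y(x)$ sends each wall $AG+\mathcal N_F$ affinely onto $(A+\epsilon I)G+\mathcal N_F$. The latter is a wall for slopes in $[\epsilon,2]$.

The optimality conditions give $\langle Y(x)-Y(x'),x-x'\rangle\ge0$. So $\Psi$ does not decrease distances, and hence does not decrease areas on a wall. It maps $\Omega$ into the concentric cube of half-side $\sigma+\epsilon$. That cube has volume $(1+1/n)^n\operatorname{vol}\Omega\le3\operatorname{vol}\Omega$. Thus (9) holds for the original slopes with $30$ in place of $10$.

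**Step 5: crossings.** Every kink lies on a wall. Almost surely, the segment $\theta\mapsto-b-\xi-\theta w$ meets each wall at most once.

Let $\Omega_\theta$ be the open cube of half-side $\sigma$ centered at $-b-\theta w$. Use the change of variables $(x,\theta)\mapsto\xi=-b-\theta w-x$ on $W\times[0,1]$. It gives
$$\Pr[\text{the segment meets }W]=\frac{|\langle w,\nu_W\rangle|}{(2\sigma)^n}\int_0^1\operatorname{area}(W\cap\Omega_\theta)\,d\theta .$$
Both sides vanish when $w$ is parallel to $W$. Summing over $W$ and applying Step 4 proves the theorem. ∎

### D.3 Proof of Theorem 4.3

We treat both versions together. Fix any $\xi$ with $\|\xi\|_\infty\le\varrho^3n^{-5}$. In the robust version this is the stated condition. In both versions, $\|A^{-1}\xi\|_\infty\le\varrho n^{-5}$.

**Step 1: the equilibrium stays in $U_\theta$.** By the choice of costs, $y^\star(\theta)$ is the point of $\mathcal C$ nearest in $\|\cdot\|_A$ to
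$$\hat y(\theta)=\bar y(\theta)+4n^{-9/2}e_{q_h}-A^{-1}\xi .$$
We have $\|\hat y-\bar y\|_A\le5\varrho n^{-9/2}$.

Let $\bar\psi=\psi(\bar\mu,\bar\beta(\theta))$. Lemma 3.1 gives $\bar\psi/H\le2\mu_0D^{-6}\le n^{-5}$. Since $\Lambda e_{q_h}=-He_h$, the point
$$y^\circ=\bar y-(\bar\psi/H)\,e_{q_h}$$
satisfies $\Lambda y^\circ=(\bar\mu,\bar\beta(\theta),\bar\psi)$ and $\|y^\circ-\bar y\|_A\le\varrho n^{-5}$. Recall that $\eta=n^{-4}/6400$. For large $n$, Lemma 3.2 therefore gives $y^\circ\in\mathcal C$. Since $\mathcal C\subseteq[0,1]^n$, this also shows that $\|b\|_\infty\le2$. Finally, for large $n$,
$$\|y^\star-\bar y\|_A\le\|y^\circ-\hat y\|_A+\|\hat y-\bar y\|_A\le11\varrho n^{-9/2}<\varrho\eta .$$

**Step 2: the equilibrium lies on the lower boundary.** By (5), the height of $\Lambda\hat y$ is at most
$$-4n^{-9/2}H+3DHn^{-5}<0 .$$
Hence $\hat y\notin\mathcal C$, and its nearest point $y^\star$ is not an interior point of $\mathcal C$. Lemma 3.2 and the continuity of $\psi$ then force
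$$\Lambda y^\star(\theta)=\big(\mu(\theta),\beta(\theta),\psi(\mu(\theta),\beta(\theta))\big),$$
where $(\mu(\theta),\beta(\theta))$ is $\theta$-admissible. The associated functions $t_i(\theta)$ are continuous.

**Step 3: nested sweeps.** Say that $t_i$ *sweeps* an interval if it takes there a value below $0.3M$ and a value above $0.7M$. By Lemma 3.1(1), $t_1$ sweeps $[0,1]$.

Suppose that $t_i$ sweeps an interval $I$. At least $0.4M-2\ge M/4$ integers $j$ satisfy $[j,j+1]\subseteq[0.3M,0.7M]$. For each such $j$, continuity gives a subinterval of $I$ on which $t_i$ has endpoint values $j$ and $j+1$, in some order, and interior values in $(j,j+1)$. At its endpoints, $\operatorname{saw}(t_i)$ takes both values $0$ and $1$. If $i<m$, Lemma 3.1(1) shows that $t_{i+1}$ sweeps this subinterval.

Repeat this through all $m$ levels, and pick an interior point of each final interval. We obtain parameters $\theta_1<\dots<\theta_J$ with $J\ge(M/4)^m$. At each of them no $t_i$ is an integer, and the vectors $\lfloor t(\theta_k)\rfloor$ are pairwise distinct.

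**Step 4: counting kinks.** Fix $k<J$ and put $\mathbf j=\lfloor t(\theta_k)\rfloor$. By Lemma 3.1(4), the function $\varphi_{\mathbf j}(\Lambda y^\star(\theta))$ vanishes in a neighborhood of $\theta_k$ but not at $\theta_{k+1}$. So the continuous piecewise affine map $y^\star$ is not affine on $[\theta_k,\theta_{k+1}]$, and it has a kink inside this interval. The number of kinks is therefore at least
$$(M/4)^m-1=n^{(1-o(1))Lm/2}.$$

Since $N=(1-o(1))n$, we have $m=(1-o(1))n/(3L+1)$ in the robust version and $m=(1-o(1))n/(2L+2)$ in the fragile version. Substituting these values gives the two bounds. ∎
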